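# Sharp Query Complexity of Private Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Private Sequential Learning model of Tsitsiklis, Xu and Xu, a learner locates a number through comparison queries while hiding it from an adversary who sees only the queries. The best known bounds on the optimal number of queries, due to Xu, Xu and Yang, differ by up to eight. We give an explicit formula $N_0$ and prove that the optimum is always $N_0$ or $N_0+1$. It equals $N_0$ outside a narrow, explicit set of parameters, and an example shows that the extra query is sometimes needed. We also prove that, without randomization, the cost of privacy is multiplicative rather than additive. This answers a question of Tsitsiklis, Xu and Xu.

## 1. Introduction

An adaptive search is efficient because each question reflects the earlier answers. For the same reason, the questions can betray the outcome to anyone who overhears them. Tsitsiklis, Xu and Xu [1] introduced a model of this conflict. A *learner* compares an unknown value $v^*\in[0,1)$ with points of her choice, and must confine it to an interval of length $\epsilon$. An *adversary* sees these points but not the outcomes, and must be unable to confine $v^*$ to fewer than $L$ intervals of length $\delta$.

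Let $N^*(\epsilon,\delta,L)$ be the least number of queries that makes this possible. Earlier work determines it up to an additive constant. What is its exact value? And does the learner need randomness to get close to it?

### 1.1. Preview of the Main Result

We work in the regime of [1], namely $2\epsilon<\delta\le 1/L$. Logarithms are in base 2.

1. We determine $N^*$ to within one query for all parameters. We determine it exactly unless $\delta/\epsilon$ lies just below a number of the form $2^k+2$, within a factor $1-\delta$ of it. We also determine it exactly whenever $1/\delta$ and $\delta/\epsilon$ are integers. For example, if $\epsilon$ and $\delta$ are powers of two, then
$$N^*(\epsilon,\delta,L)=\max\Big\{\log\frac1\epsilon+L,\ \log\frac\delta\epsilon+2L-2\Big\}.\tag{1}$$
2. We show that the optimal number of queries without randomization is $\log\frac1{L\delta}+L\log\frac\delta\epsilon+O(L)$.

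### 1.2. Related Work

The main theorem of [1] states that
$$\max\Big\{\Big\lceil\log\frac1\epsilon\Big\rceil,\Big\lceil\log\frac\delta\epsilon\Big\rceil+2L-4\Big\}\le N^*\le\Big\lceil\log\frac1{L\epsilon}\Big\rceil+2L.$$
The closest work to ours, with the best bounds we know of, is by Xu, Xu and Yang [2]. They proved
$$\max\Big\{\Big\lceil\log\frac1\epsilon\Big\rceil+L-8,\Big\lceil\log\frac\delta\epsilon\Big\rceil+2L-4\Big\}\le N^*\le\max\Big\{\Big\lceil\log\frac1\epsilon\Big\rceil+L,\Big\lceil\log\frac\delta\epsilon\Big\rceil+2L\Big\}.$$

Our strategies use the *guesses* and fictitious searches of [1], and the idea from [2] of placing guesses along a bisection. We add two devices. The side of a bisection point on which a guess lies is chosen adaptively, and the true value replaces one guess whenever it can. Our lower bounds refine the endpoint counting of [1] by tracking, after every query, all values that the adversary cannot yet exclude.

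Several other formulations have been studied. The Bayesian one has a multiplicative cost of privacy [2, 3]. For a minimax privacy criterion with gradient feedback, [4] gives the lower bound $\log(\delta/\epsilon)+2L-2$, which is the second term in (1). That expression is not a lower bound in the present model: Theorem 4.1 gives $N^*(1/20,1/4,4)=8$. Sun and Zhou [5] consider noisy responses to arbitrary set queries, under a different privacy criterion.

### 1.3. Organization

Sections 2 and 3 recall the model. Section 4 states the results, and Section 5 illustrates the strategies. Sections 6 and 7 prove the upper and lower bounds, and Section 8 concludes. The appendices treat deterministic strategies and an instance that needs the extra query.

## 2. The Private Sequential Learning Model

A *learner strategy* of length $N$ uses a seed $Y$, uniform on a finite set. It submits distinct queries $q_1,\dots,q_N\in[0,1)$ and receives the responses $r_i=\mathbb I(v^*\ge q_i)$. Each query is a function of $Y$ and the earlier responses. The estimate $\hat x$ is a function of $Y$ and all the responses. The strategy is *deterministic* if $Y$ takes only one value.

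Write $\bar q(x,y)$ for the query sequence when $v^*=x$ and $Y=y$. The adversary knows the strategy and sees this sequence. She sees neither the seed nor the responses.

## 3. Private Learner Strategies

The *information set* of a query sequence $\bar q$ is
$$\mathcal I(\bar q)=\{x:\bar q(x,y)=\bar q\text{ for some }y\}.$$
The *cover number* of a set is the least number of closed intervals of length $\delta$ that cover it.

**Definition 3.1 ([1]).** A strategy is *$(\epsilon,\delta,L)$-private* if $|\hat x-v^*|\le\epsilon/2$ always holds, and $\mathcal I(\bar q)$ has cover number at least $L$ for every sequence $\bar q$ that can occur.

Let $N^*$ be the least length of a private strategy, and $N^*_{\det}$ the least length of a deterministic one.

From now on, lengths are measured in units of $\epsilon$. Set
$$M=1/\epsilon,\qquad D=\delta/\epsilon.$$
Then $v^*\in[0,M)$, covering intervals have length $D>2$, and $M\ge LD$. An interval is *small* if its length is at most 1, and *large* otherwise. Points are *separated* if their pairwise distances exceed $D$. We use the following standard fact (cf. [1, Appendix A]).

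**Lemma 3.2.** *A bounded set $E$ has cover number at least $L$ if and only if it contains $L$ separated points.*

*Proof.* A covering interval contains at most one of any separated points. Conversely, let $E_1=E$, $z_i=\inf E_i$ and $E_{i+1}=E\cap(z_i+D,\infty)$. If the cover number is at least $L$, then $E_L\neq\emptyset$. Pick $x_L\in E_L$. For $i=L-1,\dots,1$, pick $x_i\in E_i$ so close to $z_i$ that $x_{i+1}-x_i>D$. ∎

## 4. Main Result

Let $k$ be the least nonnegative integer with $2^k+2>D$, and put $K=2^k$. Thus $k=0$ exactly when $D<3$, and
$$K/2+2\le D<K+2\qquad\text{if }k\ge1.\tag{2}$$
Define
$$N_0=\begin{cases}\max\big\{2L-2+k,\ \ L-1+\big\lceil\log\big(M+2^{L-2}(K-2)\big)\big\rceil\big\},&D\ge3,\\[4pt]\max\big\{2L-2,\ \ L+\lceil\log(M/3)\rceil\big\},&D<3.\end{cases}$$
In both cases,
$$N_0=2L-2+k\iff M\le2^{L-2}(K+2).\tag{3}$$

**Theorem 4.1 (Query Complexity).** *Let $L\ge2$ be an integer and $0<2\epsilon<\delta\le1/L$. Then*
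$$N_0\le N^*(\epsilon,\delta,L)\le N_0+1.$$
*Moreover, $N^*=N_0$ under any one of the following conditions:*

- *(a) $D\ge3$ and $M>2^{L-2}(K+2)$;*
- *(b) some integer $t$ satisfies $D<M/t\le K+2$;*
- *(c) $1/\delta$ is an integer and $D\le K+1$.*

**Corollary 4.2.** *We have $N^*=N_0$ in each of the following cases:*

1. *$3\epsilon\le\delta\le2^{1-L}$;*
2. *$\delta/\epsilon\le(1-\delta)(K+2)$;*
3. *$1/\delta$ and $\delta/\epsilon$ are integers.*

*If $\epsilon$ and $\delta$ are powers of two, then (1) holds.*

*Proof.* In case 1, (2) gives $M\ge2^{L-1}D>2^{L-2}(K+2)$, so (a) holds. In case 2, the interval $[M/(K+2),M/D)$ has length at least 1, so (b) holds. Case 3 implies (c).

For powers of two, $D=K\ge4$. If $2^{L-2}K\le M$, the second term of $N_0$ equals $L+\log M$. Otherwise, both that term and $L+\log M$ are at most $2L-2+k$. ∎

Some condition for equality is necessary: Appendix B gives an instance with $N^*=N_0+1$.

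Section 4 of [1] leaves open whether deterministic strategies can achieve a comparable query complexity. They cannot, as we prove in Appendix A.

**Theorem 4.3 (Deterministic Strategies).** *Under the hypotheses of Theorem 4.1,*
$$-\frac L{10}-2\ \le\ N^*_{\det}-\Big(\log\frac1{L\delta}+L\log\frac\delta\epsilon\Big)\ \le\ 3L.$$

## 5. Examples of Learner Strategies

Two small instances show where queries are saved. In both, $D=K=4$. A learner who has already found $v^*$ in a small interval continues by imitating, at random, a run consistent with her queries so far. This keeps the small interval in the information set.

**Strategy 1: Guesses that face the true value.** Let $L=3$ and $M=12$. Query 1, 11 and 6. If $v^*<6$, query 5 and bisect $[1,5)$. Otherwise, query 7 and bisect $[7,11)$. The information set has points arbitrarily near 0, 6 and 12, and six queries are used. A single middle guess shared by both halves would leave a gap longer than 4.

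**Strategy 2: The true value as a guess.** Let $L=2$ and $M=14$. Query 1 and 6. If $v^*\ge6$, bisect $[6,14)$; no second guess is needed, since $v^*$ is far from 0. Otherwise, query 5 and bisect $[1,5)$. Five queries are used.

By Theorem 4.1, both strategies are optimal, and any increase in $M$ forces another query.

## 6. Proof of the Upper Bound: Inward Guessing Strategies

### 6.1. Feasible Families

We describe strategies through the intervals that remain plausible to the adversary. A *family* is a finite set of disjoint intervals of the form $[a,b)$. It is *final* if its members are small and their union contains $L$ separated points.

**Definition 6.1.** A family is *$n$-feasible* if each member belongs to a subfamily that either is final or, when $n\ge1$, becomes $(n-1)$-feasible after one of its members is divided in two by a query.

An interval is $n$-feasible if the family consisting of it alone is.

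**Lemma 6.2.** *If $[0,M)$ is $n$-feasible, then $N^*\le n$.*

*Proof.* Fix the subfamilies and queries that certify feasibility. They form a finite tree, which the learner descends. At each step she knows which member contains $v^*$. She chooses uniformly among the certifying subfamilies that include this member, and submits the associated query. A finite seed suffices. The queries are distinct, since no earlier query is interior to a current member.

On reaching a final family, she outputs the midpoint of her member. If necessary, she pads the sequence with unused points, by a rule that depends only on the earlier queries. Every point of that final family produces the same path with positive probability. So the information set contains $L$ separated points. ∎

An $n$-feasible family is $(n+1)$-feasible. A family that is a union of $n$-feasible subfamilies is $n$-feasible. Repeated halving therefore gives the following rule.

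**Bisection rule.** *Let a family consist of small intervals and an interval $J$ with $|J|\le2^n$. Suppose that the small intervals, together with any one point of $J$, contain $L$ separated points. Then the family is $n$-feasible.*

### 6.2. Placing the Guesses

Partition $[0,M)$ into $t$ equal *blocks*, each longer than $D$. Their endpoints are the *grid points*. A *guess at* a grid point $g$ is $[g-1,g)$ or $[g,g+1)$. Guesses at distinct grid points contain separated points, obtained by choosing points close to the grid.

A *range* $[g,g')$ is a union of consecutive blocks, and its *core* is $[g+1,g'-1)$. The range is *trimmed* in a family if the family includes both inward guesses, $[g,g+1)$ and $[g'-1,g')$. Below, the guesses in a family are always at distinct grid points.

**Lemma 6.3.** *Let $r\ge2$ and $r-1\le t\le2^{r-2}$. Suppose that every family consisting of $r$ guesses and the core of one trimmed block is $n$-feasible. Then $[0,M)$ is $(2r-2+n)$-feasible.*

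*Proof.* We prove the following by induction on $u$. Let a family consist of

- $r-u$ guesses,
- the core of a trimmed range $R$ with $\tau$ blocks, where $u+1\le\tau\le2^u$, and
- the cores of any number of other trimmed blocks.

Then it is $(2u+n)$-feasible. The lemma follows by querying $1$ and $M-1$ and taking $u=r-2$.

For $u=0$, the family is a union of families covered by the hypothesis. Let $u\ge1$, and put $a=\max\{1,2u+1-\tau\}\le u$. Query $a$ grid points $z_1<\dots<z_a$ that divide $R$ into ranges $R_0,\dots,R_a$. Choose them so that $R_0,\dots,R_{a-2}$ are single blocks, while $R_{a-1}$ and $R_a$ each have between $u-a+1$ and $2^{u-a}$ blocks. If $\tau\ge2u$, this is achieved by halving $R$ as evenly as possible. Otherwise, give the last two ranges exactly $u-a+1$ blocks each.

Say that a family is at *stage $i$* if it consists of $r-u+i$ guesses, the core of the trimmed range $R_i\cup\dots\cup R_a$ divided at $z_{i+1},\dots,z_a$, and cores of other trimmed blocks. We have reached stage 0 with $a$ queries. It remains to show, by downward induction on $i$, that stage $i$ is $\big((a-i)+2(u-a)+n\big)$-feasible.

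For $i=a$, apply the hypothesis for $u-a$. For $i<a$, consider two subfamilies.

1. Omit the piece in $R_i$, and query $z_{i+1}+1$. This reaches stage $i+1$.
2. Omit the piece in $R_{i+1}$, and query $z_{i+1}-1$, which trims $R_i$. If $i=a-1$, apply the hypothesis for $u-a$. Otherwise $R_i$ is a block, and the further query $z_{i+2}+1$ reaches stage $i+2$.

Both subfamilies meet the required bound, and their union is the whole family. ∎

**Proposition 6.4.** *Assume only that $M>(L-1)D$.*

1. *If $D<M/t\le2^n+2$ for integers $n\ge0$ and $t\in[L-1,2^{L-2}]$, then $[0,M)$ is $(2L-2+n)$-feasible.*
2. *If $N\ge2L-1+k$ and $M\le2^{N-L+1}-2^{L-2}(K-2)$, then $[0,M)$ is $N$-feasible.*

*Proof.* Part 1 follows from Lemma 6.3 with $r=L$ and the bisection rule.

For part 2, put $n=N-2L+2\ge k+1$ and $P=2^n+2$. Note that $P\ge\frac43(K+2)>\frac43D$.

*Case 1: $M\le2^{L-2}P$.* Take $t=\max\{L-1,\lceil M/P\rceil\}\le2^{L-2}$. If $t=L-1$, then $M>tD$ by assumption. Otherwise $L\le t\le2^{L-2}$, which forces $t\ge4$, and so $M>(t-1)P>tD$. Part 1 applies.

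*Case 2: $M>2^{L-2}P$.* Put $s=M/2^{L-2}$, so that $D<s\le2^{n+1}-K+2$. For $L\ge3$, use Lemma 6.3 with $r=L-1$ and $2^{L-3}$ blocks of length $2s$, and then query the midpoint of the trimmed block. For $L=2$, simply query 1. Either way, $2L-3$ queries are spent and $n+1$ remain.

Up to translation and reflection, it remains to handle $[1,s)$ together with $L-1$ guesses at distinct multiples of $2s$. These guesses and any point of $(D,s]$ contain $L$ separated points.

We claim that the guesses together with $[1,c)$ are $\nu$-feasible whenever
$$\nu\ge k+1,\qquad D<c\le\min\{s,\ 2^\nu-K+2\}.$$
If $c\le K+2$, query $c-1$. The interval $[c-1,c)$ meets $(D,s]$, and the bisection rule handles $[1,c-1)$ with $k$ queries.

If $c>K+2$, then $\nu\ge k+2$. Query $q=\max\{K+2,\,c-2^{\nu-1}\}$. The bisection rule handles $[q,c)\subset(D,s]$ with $\nu-1$ queries. Since $D<q\le2^{\nu-1}-K+2$, induction on $\nu$ handles $[1,q)$.

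Taking $\nu=n+1$ and $c=s$ completes the proof. ∎

### 6.3. Completing the Proof of the Upper Bound

Part 2 of Proposition 6.4 always applies with $N=N_0+1$. (For $k=0$, use $M\le3\cdot2^{N_0-L}\le2^{N_0-L+2}$.) Hence $N^*\le N_0+1$.

**Condition (a).** By (3), $N_0\ge2L-1+k$. So part 2 applies with $N=N_0$.

**Condition (b).** If $M\le2^{L-2}(K+2)$, apply part 1 with $n=k$ and $t=\max\{L-1,\lceil M/(K+2)\rceil\}$.

In view of (a), the remaining case is $k=0$ and $N_0=2L-2+j$ with $j\ge1$. Use $\lceil M/3\rceil$ blocks. Their length lies in $(D,3]$, and their number lies between $2^{L-3+j}$ and $2^{L-2+j}$. After $j-1$ halvings at grid points, each range has $\tau\in[2^{L-2},2^{L-1}]$ blocks. We need such a range to be $(2L-1)$-feasible.

If $\tau\ge2L-2$, halve once more and use part 1 with $n=0$. Otherwise, the length of the range exceeds $(L-1)D$ and is at most $3(2L-3)\le5\cdot2^{L-2}$. Then part 2 applies with $N=2L-1$.

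**Condition (c).** Here $k\ge1$ and $M=mD$ for an integer $m\ge L$. By (a), we may assume $M\le2^{L-2}(K+2)$. By (b) with $t=m-1$, we may assume $M>(m-1)(K+2)$. Hence $m\le2^{L-2}$.

Put $s=D-1/m$ and $G_i=[is,is+1)$ for $0\le i\le m$, so that $G_m$ ends at $M$. The $m$ gaps between these intervals have length $s-1\le K$. Any $L$ of the $G_i$ contain $L$ separated points. To see this, fix $\eta\in(\frac1m,\frac1{L-1})$, and in the $\ell$th of them take the point at distance $(\ell-1)\eta$ from its left end.

Consider a family made of $L-u$ of the $G_i$, some single gaps, and one interval spanning $\tau$ consecutive gaps, where $u+1\le\tau\le2^u$. We claim that it is $(2u+k)$-feasible. For $u=0$, use the bisection rule. For $u\ge1$, query both endpoints of one $G_i$ inside the spanning interval.

- If $\tau\ge2u$, take a middle one. Both sides have between $u$ and $2^{u-1}$ gaps.
- Otherwise, take the first one. This leaves a single gap and an interval with $\tau-1$ gaps, where $u\le\tau-1\le2u-2\le2^{u-1}$.

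The claim follows by induction. Querying $1$ and $M-1$ and taking $u=L-2$ gives $N^*\le2L-2+k=N_0$. ∎

## 7. Proof of the Lower Bound

Fix a private strategy of length $N$. The proof rests on one observation. Values that end up in the same information set share all their queries, and each query helps to locate at most one of them once they have been told apart.

### 7.1. Information Sets and Live Cells

A *history* $h$ is a prefix of a query sequence that can occur. A full such sequence extending $h$ is a *completion* of $h$. We write $n$ for the number of queries remaining after $h$. The queries in $h$ partition $[0,M)$ into half-open *cells*. A point $x$ is *live* at $h$ if $h$ is a prefix of $\bar q(x,y)$ for some $y$. The live set is thus the union of the information sets of all completions.

All points of a cell give the same responses to the queries in $h$. So a cell of $h$ is either wholly live or not live at all. This is true at $h$, and also at any one-step extension $(h,q)$. If the cell is live at $(h,q)$, we say that it *survives* $q$. When $n\ge1$, every live cell survives some query.

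When $n=0$, accuracy forces live cells to be small. By induction,
$$|C|\le2^n\quad\text{for every live cell }C.\tag{4}$$
Cells of $h$ are *linked* if the information set of a single completion meets all of them.

**Lemma 7.1.**

1. *Any $m$ linked cells have total length at most $2^n+m-1$.*
2. *Let $k\ge1$. If a cell $C$ contains two points of the information set of one completion that are more than $D-1$ apart, then $|C|\le2^n-K+1$.*

*Proof.* For part 1, choose a point of the information set in each cell, and follow the cells of these points along the completion. Each query removes a piece from at most one of them. That piece is live just after the query, so (4) bounds its length. The removed pieces total at most $2^{n-1}+\dots+1$, and the $m$ cells left at the end are small.

For part 2, suppose that $r$ queries remain just after the two points fall into different cells. Part 1 and (2) give $2^r+1>D-1\ge K/2+1$, so $2^r\ge K$. The pieces removed earlier total at most $2^n-2^{r+1}$. Hence $|C|\le2^n-2^r+1$. ∎

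**Proposition 7.2.** *$N\ge2L-2+k$.*

*Proof.* Since $D>2$, separated points of an information set lie in distinct, nonadjacent cells of the full sequence. So there are at least $2L-1$ cells, and $N=2L-2+w$ with $w\ge0$.

Suppose that $2^w+2\le D$, and let $h$ be a history of length $2L-2$. By Lemma 7.1, separated points in the information set of any completion lie in distinct, nonadjacent cells of $h$. Therefore $h$ has exactly $2L-1$ cells, and every completion has separated points in all the odd-numbered ones.

The last query of $h$ divided a cell into an odd-numbered and an even-numbered cell. The first is live, so the second is too. Take a completion whose information set meets this even-numbered cell. That cell and its two neighbors are then linked, so their total length is at most $2^w+2\le D$. Yet they contain two separated points, a contradiction. Hence $w\ge k$. ∎

### 7.2. The Length of a Live Cell

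Let $\gamma=2$ if $D\ge3$, and $\gamma=3$ otherwise. Given a collection of covering intervals, call an end of a cell $C$ *guarded* if all points of $C$ within distance $4-\gamma$ of that end are covered.

**Lemma 7.3.** *Suppose that $p$ intervals of length $D$ cover the live small cells of $h$. Then $c:=n+p-L\ge0$. Moreover, a large live cell $C$ with $e$ guarded ends satisfies*
$$|C|+e\le\gamma2^c.$$

*Proof.* The small cells created by one query lie in an interval of length at most 2. So $p+n$ intervals cover the information set of any completion, and $c\ge0$.

For the second claim, use induction on $n$, and choose a query that $C$ survives. Adding one interval to the cover keeps $c$ unchanged after this query. Adding none lowers it by one.

- *The query does not divide $C$.* Add an interval covering any new small cells, and apply induction.
- *Both pieces are large.* Add none. The guarded ends pass to the pieces, and we sum their two bounds.
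- *Exactly one piece is small, at an unguarded end.* Add the interval that starts at this end and points into $C$. Since $D-1\ge4-\gamma$, the large piece has at least $e+1$ guarded ends. Its length is at least $|C|-1$, so induction gives the claim.
- *Exactly one piece is small, at a guarded end.* Add none. Then $c\ge1$, and $|C|+e\le\gamma2^{c-1}+2\le\gamma2^c$.
- *Both pieces are small.* If $e\le\gamma-2$, then $|C|+e\le\gamma$. Otherwise $C$ is already covered, so $c\ge1$ and $|C|+e\le4\le\gamma2^c$. ∎

At the empty history, the lemma gives $M\le\gamma2^{N-L}$. With Proposition 7.2, this proves $N\ge N_0$ for $k\le1$. **From now on, $k\ge2$**, so that $D\ge4$ and $\gamma=2$.

### 7.3. Regular Histories and Slack

We now measure by how much Lemma 7.3 must fail to be tight. A history with $p$ small cells, live or not, is *regular* if $p\le L-1$ and their union has cover number exactly $p$. For a large live cell $C$ of a regular history, let $e(C)$ be its number of small neighbors. No two small cells fit in one covering interval. So small cells are nonadjacent, and
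$$e(C)=2\ \Longrightarrow\ |C|+2>D.\tag{5}$$

The *cover adapted to $C$* uses one interval for each small cell. For a neighbor of $C$, this interval starts at the neighbor's far end and points toward $C$. It therefore covers the points of $C$ within $D-1$ of the corresponding end. Put
$$U=2^{n+p-L+1},\qquad\sigma(C)=U-|C|-e(C).$$
We call $\sigma(C)$ the *slack* of $C$. Lemma 7.3 gives $U\ge2$ and $\sigma(C)\ge0$.

Define
$$\theta=(K-2)2^{2L-3-N},\qquad\rho(U)=\min\{\theta U,\ U/2-1\}.$$
Our goal is to show that the initial cell has slack at least $\theta U$. Proposition 7.2 gives $\theta\le\frac12-\frac1K$, which has two consequences:
$$U/2+2\rho(U/2)\ge2\rho(U),\tag{6}$$
$$\sigma(C)\ge U/2-2\ \text{ and }\ |C|+e(C)>D\ \Longrightarrow\ \sigma(C)\ge\theta U.\tag{7}$$
Inequality (6) follows from $\theta\le\frac12$. In (7), the hypotheses and (2) give $U>K$. Hence $U\ge2K$, and $U/2-2\ge U/2-U/K\ge\theta U$.

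Let $h$ be regular and let $(h,q)$ be a history. The *survivors* are the large cells of $h$ that survive $q$. We distinguish three kinds of query.

- A *split* divides a survivor into two large cells. The new history is regular, and $U$ halves. The slack of the divided cell is the sum of the slacks of its pieces. The slack of every other survivor drops by $U/2$.
- A *cut* divides a survivor into a small and a large cell, and leaves the history regular. Here $U$ is unchanged. No slack increases, because the divided cell loses length at most 1 and gains a small neighbor.
- Any other query is *wasteful*.

**Lemma 7.4.** *If $q$ is wasteful, then either every survivor has slack at least $\rho(U)$, or $p\le L-2$ and some survivor has slack at least $U-2$.*

*Proof.* If $q$ divides no survivor, then each adapted cover still covers the live small cells at $(h,q)$. Lemma 7.3 gives every survivor slack at least $U/2$.

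So suppose that $q$ divides a survivor $B$, with at least one small piece. Suppose first that $p\le L-2$ and the cover number of the small cells rises to $p+1$. Since $q$ is not a cut, both pieces are small. Also $e(B)=0$, since otherwise the cover adapted to $B$ would cover all of $B$. Thus $\sigma(B)\ge U-2$.

In the remaining cases, either the cover number stays at $p$, or $p=L-1$. By Lemma 7.3 or by (4), respectively, every live cell of $(h,q)$ has length at most $U/2$. A survivor $A\ne B$ then has $\sigma(A)\ge U/2-e(A)$. This suffices directly if $e(A)\le1$, and by (5) and (7) if $e(A)=2$.

For $B$ itself, $|B|\le U/2+1$. This suffices directly if $e(B)=0$, and by (7) if $e(B)=1$ and $|B|>D-1$. Otherwise, the cover adapted to $B$ covers all points of $B$ within distance 3 of either end. So it covers the new small cells, and we apply Lemma 7.3 at $(h,q)$ with this cover.

- If one piece $B'$ is large, both its ends are guarded. Thus $|B'|+2\le U/2$.
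- If both pieces are small, the lemma gives $U\ge4$, and (5) gives $e(B)=1$.

In both cases $|B|+e(B)\le U/2+1$, so $\sigma(B)\ge\rho(U)$. ∎

The next lemma treats histories at which only one more separated point is needed.

**Lemma 7.5.** *Let $h$ be regular with $p=L-1$, so that $U=2^n$.*

1. *Two linked large cells have total slack at least $2\rho(U)$.*
2. *A large live cell $C$ linked to no other large cell has $\sigma(C)\ge e(C)(K-2)$.*

*Proof.* For part 1, use induction on $n$, and take the next query of a completion that links the two cells. It is not a cut, since $p=L-1$. If it is wasteful, apply Lemma 7.4. If it is a split, at least one of the two cells is undivided and loses $U/2$ of its slack. The two cells contain linked large cells of the new history, so induction and (6) give the claim.

For part 2, the case $e(C)=0$ is already known. Any completion whose information set meets $C$ has its information set inside $C$ and the small cells of $h$. The cover adapted to $C$ has only $L-1$ intervals. So this information set contains a point $y\in C$ that is more than $D-1$ from every end of $C$ having a small neighbor.

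Now let $C'\subseteq C$ be a live cell, at $h$ or at an extension of $h$, with $n'$ queries remaining. Suppose that $C'$ shares such an end with $C$, and is linked to no other cell inside $C$. There are finitely many query sequences, so some completion keeps live all points of $C'$ sufficiently near that end. Its point $y$ lies in $C'$, and Lemma 7.1 gives
$$|C'|\le2^{n'}-K+1.\tag{8}$$
If $e(C)=1$, taking $C'=C$ proves the claim.

If $e(C)=2$, the existence of $y$ gives $|C|>2D-2\ge K+2$. Extend $h$ by queries that $C$ survives until $C$ is divided, with $n'\le n-1$ queries then remaining. If the two pieces are not linked, apply (8) to both. If they are linked, then $|C|\le2^{n'}+1$, which forces $2^{n'}\ge2K$ and hence $|C|\le2^n-2K+1$. In both cases $|C|\le2^n-2K+2$, as required. ∎

### 7.4. Completing the Proof of the Lower Bound

A regular history has at least one large live cell, since its small cells have cover number below $L$.

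**Proposition 7.6.** *Let $h$ be regular. If $p=L-1$, assume also that $h$ arises from a regular history by a cut. Let $h$ have $m$ large live cells, with total slack $\Sigma$. Then*
$$\Sigma\ge\theta U\quad\text{if }m=1,\qquad\qquad\Sigma\ge2\rho(U)\quad\text{if }m\ge2.$$

*Proof.* We use induction on $n$.

*Case 1: $p=L-1$.* If two large cells are linked, apply part 1 of Lemma 7.5. Otherwise, part 2 applies to every large live cell.

The small cells have $2L-2$ distinct endpoints, and there are at most $N-n+2$ cell endpoints in all. So the number of other endpoints is at most $b:=N-n-2L+4$, and $b\ge0$. Note that $\theta U=(K-2)2^{1-b}$.

If $b\le1$, every large live cell has $e(C)\ge2-b$, and hence slack at least $\theta U$. If $b\ge2$, the large piece left by the last cut is live and has a small neighbor. Its slack is at least $K-2\ge2\theta U$. Either way, the claim holds.

*Case 2: $p\le L-2$.* Fix a possible next query $q$.

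Suppose that $q$ has at least two survivors. Their total slack is then at least $2\rho(U)$. For a cut, this follows by induction. For a split, some survivor is undivided, and it follows by induction and (6). For a wasteful query, it follows from Lemma 7.4, since $U-2\ge2\rho(U)$.

Suppose instead that $q$ has exactly one survivor $C$. The small cells of $h$ together with $C$ have cover number at least $L\ge p+2$, so $|C|>D$. We obtain

- $\sigma(C)\ge\theta U$ for a cut, by induction;
- $\sigma(C)\ge2\rho(U/2)$ for a split, by induction;
- $\sigma(C)\ge\rho(U)$ for a wasteful query, by Lemma 7.4.

Each bound is at least $\min\{\theta U,\,U/2-2\}$. So (7) yields $\sigma(C)\ge\theta U$.

This settles $m=1$. If $m\ge2$, either some query has at least two survivors, or every large live cell is the sole survivor of some query. In the latter case, $\Sigma\ge2\theta U\ge2\rho(U)$. ∎

The empty history is regular, with $p=0$ and $m=1$. Therefore
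$$2^{N-L+1}-M\ \ge\ \theta\,2^{N-L+1}=2^{L-2}(K-2).$$
Together with Proposition 7.2, this gives $N\ge N_0$ and proves Theorem 4.1. ∎

## 8. Conclusions and Future Work

We have determined the query complexity of Private Sequential Learning to within one query in general, and exactly under any of conditions (a)–(c). We have also shown that the additive cost of privacy depends on randomization.

We have not decided between $N_0$ and $N_0+1$ in general when all three conditions fail. Appendix B indicates that the answer there depends on how $M$ can be written as a sum of nearly equal lengths. It would also be interesting to find an analogue of Lemma 7.1 for the hyperplane queries of [1, Appendix C].

## Appendix A. Deterministic Learner Strategies

We prove Theorem 4.3. Note that $M/(LD)=1/(L\delta)$.

**Upper bound.** We use the strategy that [2] uses for the Bayesian model: plain bisection, followed by the Replicated Bisection of [1].

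Bisect $\lfloor\log(M/LD)\rfloor$ times. Divide the resulting interval, with $L-1$ queries, into $L$ parts of equal length $s\in[D,2D)$. Then run $\lceil\log s\rceil$ rounds of bisection in the part containing $v^*$. In each round, submit the translates of the query in all $L$ parts, from left to right.

The information set contains $L$ translates, at spacing $s\ge D$, of an interval of positive length. Choosing points with increasing offsets gives $L$ separated points. The number of queries is at most $\log(M/LD)+L\log D+3L$.

**Lower bound.** Under a deterministic strategy, each live cell survives exactly one next query. The live cells thus fall into disjoint *groups*, one for each next query. When $n=0$, we regard them as one group. A *bundle* is a nonempty union of groups at one history.

For a bundle, let $\mu$ be its number of cells, $\Lambda$ their total length, and $w=\sum_C\lceil|C|/D\rceil$ its weight. Every bundle contains an information set, so $w\ge L$. Let $\beta=\max_{z>0}(\log z+1-z)<0.1$. We claim that
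$$\Lambda\le L\,2^{\beta+(n+w-L)/L}.\tag{9}$$
We use induction on $n$, and then on the number of groups.

- If $n=0$, then $\Lambda\le w$, and (9) follows from the definition of $\beta$ with $z=w/L$.
- For a single group with $n\ge1$, submit its query. This preserves $\Lambda$, lowers $n$ by one, and raises $w$ by at most one.
- Otherwise, divide the bundle into two bundles of weights $w_1,w_2\ge L$. The numbers $\alpha_i=2^{w_i/L-1}$ are at least 1, so $\alpha_1+\alpha_2\le2\alpha_1\alpha_2=2^{w/L-1}$. Adding the two bounds gives (9).

Now start from the bundle $\{[0,M)\}$. If the current bundle is a single group, submit its query and pass to all live cells of the new history. Otherwise, divide it into two bundles and keep one of larger total length. The first move raises $\mu$ by at most one. The second lowers $\mu$ by at least one and at most halves $\Lambda$. Hence, throughout,
$$N-n\ge\mu-1+\log(M/\Lambda).\tag{10}$$
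Stop as soon as $\Lambda<2LD$ or $n=0$. Write $\Lambda=\lambda LD$, where $\lambda\ge1$.

If $\lambda<2$, then (9) and $w\le\mu+\lambda L$ give
$$n\ge L\log D-\beta L-\mu+L(\log\lambda+1-\lambda).$$
The last term is nonnegative for $\lambda\in[1,2]$. Adding (10) gives $N\ge\log(M/LD)+L\log D-\beta L-2$.

If $\lambda\ge2$, then $n=0$, so $\mu\ge\Lambda$. Since $\lambda LD-\log\lambda\ge LD\ge L\log D$, the same bound follows from (10) alone. ∎

## Appendix B. An Instance That Needs the Extra Query

**Proposition B.1.** *For $L=5$, $D=2.99$ and $M=15.5$, we have $N_0=8$ and $N^*=9$.*

*Proof.* The value of $N_0$ follows from its definition. By Theorem 4.1, it suffices to exclude a private strategy of length 8.

Under such a strategy, every full query sequence has at most nine cells. Five of them are small, pairwise nonadjacent, and contain separated points. These must be the first, third, fifth, seventh and ninth. Consequently, any two adjacent cells have total length greater than $D-1=1.99$.

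Let $G$ be a live cell of a full sequence, and let $h$ be the shortest prefix of which $G$ is a cell. The last query of $h$ divided a cell into $G$ and a second piece, which is also live. So some completion of $h$ has a live, hence small, cell $X$ adjacent to $G$. In that completion $G$ is undivided, since it is too short to contain two cells. Thus $|G|+|X|>1.99$, and $|G|>0.99$.

For a fixed seed, the final cells containing the various true values partition $[0,15.5)$. Their lengths lie in $(0.99,1]$. But fifteen such lengths total at most 15, and sixteen total more than 15.84. This is a contradiction. ∎

For the same $L$ and $D$ with $M=18$, condition (b) holds and $N^*=8$. So at a fixed ratio $\delta/\epsilon$, the query complexity is not monotone in $\epsilon$.
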